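# A Two-Term Lower Bound for the First Dirichlet Laplacian Eigenvalue of a Union of Many Equal Balls in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The first eigenvalue of the Dirichlet Laplacian on a union of $m$ unit balls in the plane is bounded from below for all sufficiently large $m$, with no assumption on the centers. It is shown to be at least the eigenvalue of a ball of area $Am-10^{-4}\sqrt m$, where $A=3\sqrt3/2$ is the area of the regular hexagon inscribed in a unit ball. The order $\sqrt m$ of the correction is optimal. The minimal eigenvalue therefore exceeds the value predicted by the hexagonal covering by a term of exact order $m^{-3/2}$. A comparison of areas would suggest the opposite sign. The proof shows that the re-entrant corners of the union cost more than the area gained along its boundary. The corresponding bound for the torsional rigidity is also obtained.

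## 1 Introduction

By the Rayleigh–Faber–Krahn inequality, the first Dirichlet eigenvalue of a planar domain satisfies $\pi j_0^2/\lambda(\Omega)\le|\Omega|$, where $j_0$ is the first zero of the Bessel function $J_0$. The left-hand side may be seen as an *effective area*. When a geometric constraint excludes the ball, one would like to know how much effective area can still be reached.

Birgin, Fernandez, Haeser and Laurain [2] introduced the minimization of $\lambda$ among unions of $m$ unit balls in the plane. They proved that the minimum $\lambda_m$ is attained, computed the gradient with respect to the centers, and proposed candidates for $m\le10$. They describe minimizers as a compromise between a large area and mild re-entrant corners. For large $m$ they expect a nearly round set and a significant role for the hexagonal lattice. This suggests an effective area close to $Am$, with $A:=3\sqrt3/2$.

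The constant $A$ comes from Kershner's theorem on the thinnest covering of the plane [9]. Boundary corrections for coverings of a prescribed set were studied by Verblunsky [13] and by Birgin, Gardenghi and Laurain [3]; see also [7]. Asymptotic Faber–Krahn inequalities on a fixed lattice were obtained in [5, 12]. In the problem of [2], neither the set nor the lattice is prescribed, and the union may have holes.

Knowing the leading term, even with an error $O(\sqrt m)$, does not tell which side of the compromise prevails. A union of $m$ balls of the hexagonal covering always has area *larger* than $Am$, by at least a multiple of $\sqrt m$, because the boundary balls protrude from their hexagons. The corners between these balls cause a loss of the same order.

In the present paper we prove that the corners prevail. For all sufficiently large $m$,

$$10^{-4}\sqrt m\ \le\ Am-\frac{\pi j_0^2}{\lambda_m}\ \le\ 5.5\sqrt m. \tag{1}$$

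Thus $m\lambda_m$ tends to $\pi j_0^2/A\approx6.993$ from above, at the exact rate $m^{-1/2}$. The second inequality in (1) comes from the classical honeycomb construction. The first is our main result, and we prove it in a stronger form involving the torsional rigidity. The competition is close: along a straight row of the lattice each ball gains an area of about $0.1812$, and our estimate charges about $0.1856$ to each corner.

The proof has three parts. The excess of the area over $Am$ is first bounded by a sum over the corners, using Euler's formula in the manner of Fejes Tóth [7] and the decomposition of a union of balls due to Edelsbrunner [6]. This sum is then bounded by a Dirichlet energy located near the boundary. The critical case requires a conformal map, a tool also used to locate the effective position of ribbed walls in fluid mechanics [1]. Finally, the energy is compared with the deficit in the Saint-Venant inequality. Here we integrate against a nearly radial unit field, as Fusco and Julin [8] do for the perimeter, and we use the stability theorem of Brasco, De Philippis and Velichkov [4]. As in [4], the Kohler-Jobin inequality leads from torsion to the eigenvalue.

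Section 2 contains the setting and the area estimate. The energy estimates are proved in Sect. 3 and the bounds (1) in Sect. 4. Open questions are collected in the last section.

*Notation:* $B(x,r)$ is the open ball with center $x$ and radius $r$. We write $|\cdot|$ for the Euclidean norm, the area of a set, and the length of a curve. The outward unit normal is $\nu$, and $p_\pm:=\max(\pm p,0)$. Functions in $H^1_0$ are extended by zero. In Sect. 4, $c$ and $C$ denote positive absolute constants.

## 2 Problem Setting and Area Estimate

For a bounded open set $\Omega\subset\mathbb R^2$, the first Dirichlet eigenvalue and the torsional rigidity are

$$\lambda(\Omega):=\min_{v\in H_0^1(\Omega)\setminus\{0\}}\frac{\int|\nabla v|^2}{\int v^2},\qquad T(\Omega):=\max_{v\in H_0^1(\Omega)\setminus\{0\}}\frac{(\int v)^2}{\int|\nabla v|^2}.$$

For a ball, both $\pi j_0^2/\lambda$ and $\sqrt{8\pi T}$ equal the area. Given $\boldsymbol x=\{x_i\}_{i=1}^m\in\mathbb R^{2m}$, let

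$$\Omega(\boldsymbol x):=\bigcup_{i=1}^mB(x_i,1),\qquad \lambda_m:=\min_{\boldsymbol x}\lambda(\Omega(\boldsymbol x)).$$

We need two known results, valid for every bounded open set $\Omega\subset\mathbb R^2$. For the first see [10] or [4, (2.6)], and for the second see [4, (1.11)].

**Theorem 1** (Kohler-Jobin) *It holds that $\pi j_0^2/\lambda(\Omega)\le\sqrt{8\pi T(\Omega)}$.*

**Theorem 2** (Brasco–De Philippis–Velichkov) *There is a ball $B$ with $|B|=|\Omega|$ such that*
$$1-\frac{8\pi T(\Omega)}{|\Omega|^2}\ge c_0\frac{|B\setminus\Omega|^2}{|\Omega|^2},$$
*where $c_0>0$ is an absolute constant.*

### 2.1 Structure of the Boundary

In the rest of Sect. 2 and in Sect. 3, $\Omega=\Omega(\boldsymbol x)$ satisfies the following generic condition. It is removed in Sect. 4.

**Assumption 1** No two circles $\partial B(x_i,1)$ coincide or are tangent, no three have a common point, and no four centers lie on a circle.

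Each component $\Gamma$ of $\partial\Omega$ is then a Jordan curve made of *arcs* that meet at *corners*. It is an *outer* boundary if $\Omega$ lies locally inside it, and an *inner* boundary otherwise. At a corner $z\in\partial B(x_i,1)\cap\partial B(x_k,1)$, the interior angle of $\Omega$ is $\pi+2\gamma_z$, where $0<\gamma_z<\pi/2$ and $|x_i-x_k|=2\sin\gamma_z$. The total turning of $\Gamma$ gives

$$|\Gamma|-2\sum_{z\in\Gamma}\gamma_z=\pm2\pi. \tag{2}$$

Here and below the upper sign refers to outer boundaries. In particular, an inner boundary has at least three corners.

For a subarc $J\subset\partial\Omega\cap\partial B(x_i,1)$, let $S_J$ be the sector joining $x_i$ to $J$, so that $|S_J|=|J|/2$. For a corner $z$ as above, let $\mathcal T_z$ be the triangle $x_izx_k$, of area $\sin\gamma_z\cos\gamma_z$. The *collar* $\mathcal N_\Gamma\subset\overline\Omega$ is the union of the sectors of the arcs of $\Gamma$ and the triangles of its corners. Set $\mathcal N:=\bigcup_\Gamma\mathcal N_\Gamma$.

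**Lemma 1** *The sectors and triangles that form $\mathcal N$ have pairwise disjoint interiors.*

*Proof* Let $p\in\partial\Omega$ and $p'\notin\Omega$ be distinct. The affine function $y\mapsto|y-p'|^2-|y-p|^2$ is positive at $p$ and nonnegative at every center with $|x_i-p|=1$. Hence an interior point of $S_J$ has a unique nearest point in $\mathbb R^2\setminus\Omega$, which lies in the relative interior of $J$. Likewise, $z$ is the unique nearest point for every interior point of $\mathcal T_z$. □

### 2.2 Area of the Union

Define

$$g(\gamma):=\gamma+\sin\gamma\cos\gamma-\frac A2,\qquad G(\Gamma):=\sum_{z\in\Gamma}g(\gamma_z)\pm(\pi-A).$$

Since $g'=2\cos^2\gamma$, the function $g$ is concave on $[0,\pi/2]$.

**Lemma 2** *It holds that $|\Omega|\le Am+\sum_\Gamma G(\Gamma)$.*

*Proof* The Voronoi diagram of the centers cuts $\overline\Omega$ into $m$ convex cells. The vertices of this subdivision are the $b$ corners and the $n$ Voronoi vertices lying in $\Omega$, and all have degree three. Let $\chi$ be the number of outer boundaries minus the number of inner ones. Euler's formula gives $\chi=m-(n+b)/2$.

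Joining each center to the boundary of its cell decomposes $\overline\Omega$ into the sectors $S_J$ and one quadrilateral $x_ivx_kv'$ for each straight edge $[v,v']$. The area of this quadrilateral is the sum of the signed areas of $x_ivx_k$ and $x_kv'x_i$, which we assign to $v$ and $v'$, respectively.

A corner $z$ receives at most $|\mathcal T_z|$. The three terms at a Voronoi vertex add up to the signed area of the triangle of its nearest centers. This triangle is inscribed in a circle of radius less than one, so its area is at most $A/2$. Therefore

$$|\Omega|\le\frac A2(2m-2\chi-b)+\sum_z\sin\gamma_z\cos\gamma_z+\frac12|\partial\Omega|.$$

By (2), the last term equals $\sum_z\gamma_z+\pi\chi$. □

## 3 Energy Estimates Near the Boundary

Let $u\in H_0^1(\Omega)$ be nonnegative, let $\mathbf e$ be a unit vector, and set

$$\mathcal E(U):=\int_U|\nabla u+\mathbf e|^2.$$

Our goal is to bound $G(\Gamma)$ by $\mathcal E(\mathcal N_\Gamma)$. By density, we may assume in the proofs that $u\in C_c^\infty(\Omega)$.

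When working on one circle, we use coordinates $(y_1,y_2)$ with origin at its center and $\mathbf e=(0,1)$. The subarc $\{(\sin\beta,\cos\beta):a\le\beta\le a+s\}$ is written $[a,a+s]$. We put $w:=u+y_2$. Then $\mathcal E$ is the Dirichlet integral of $w$, and $w=y_2$ on $\partial\Omega$.

### 3.1 Sectors

**Lemma 3** *Let $J=[a,a+s]\subset\partial\Omega$ with $0<s<\pi$, and let $p:=\int_J\nu\cdot\mathbf e$. Then*

$$\mathcal E(S_J)\ge\frac{p_-^2}{2s}+2\pi s^2\sum_{n\ge1}n\left(\frac{\sin a-(-1)^n\sin(a+s)}{n^2\pi^2-s^2}\right)^2.$$

*Proof* Expand $w=\sum_{n\ge0}w_n(r)\cos(n\pi(\beta-a)/s)$ in polar coordinates. The modes are orthogonal for the Dirichlet integral. For $n\ge1$, the energy of the $n$th mode is at least that of the harmonic one, namely $\frac\pi2nw_n(1)^2$. Since $w=\cos\beta$ for $r=1$,

$$w_n(1)=2s\,\frac{\sin a-(-1)^n\sin(a+s)}{n^2\pi^2-s^2}.$$

Moreover $w_0=u_0+rp/s$, with $u_0\ge0$ and $u_0(1)=0$. If $p\le0$, an integration by parts gives

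$$s\int_0^1(w_0')^2r\,dr\ge\frac{p^2}{2s}-2p\int_0^1u_0\,dr\ge\frac{p^2}{2s}.\qquad\square$$

We record two consequences. Let $\bar\beta:=a+s/2$ and $q:=2\sin(s/2)$, so that $p=q\cos\bar\beta$. Keeping only the term $n=1$ of the series gives

$$\mathcal E(S_J)\ge\frac{q^2}{2s}(\cos\bar\beta)_-^2+E(s)\sin^2\bar\beta,\qquad E(s):=\frac{8\pi s^2\cos^2(s/2)}{(\pi^2-s^2)^2}\ge\frac{8q^2}{\pi^3}. \tag{3}$$

The last inequality amounts to $\frac s2\cot\frac s2\ge1-s^2/\pi^2$, which follows from the product formulas for sine and cosine.

For $J=[0,\alpha]$ with $\alpha<\pi$, we get

$$\mathcal E(S_J)\ge V(\alpha):=2\pi\alpha^2\sin^2\alpha\sum_{n\ge1}\frac n{(n^2\pi^2-\alpha^2)^2}.$$

The product formula for the sine shows, term by term, that $V(\alpha)/\alpha^4$ is decreasing. We have $V(\pi/2)=1/\pi$, and two terms of the series give $V(3\pi/4)>0.96$. Hence

$$V(\alpha)\ge0.052\,\alpha^4\ \text{ for }\alpha\le\frac\pi2,\qquad V(\alpha)\ge0.031\,\alpha^4\ \text{ for }\alpha\le\frac{3\pi}4. \tag{4}$$

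### 3.2 Re-entrant Corners

For a boundary that resembles a straight row of the hexagonal lattice, sectors do not carry enough energy, and the singularity at the corner must be taken into account. Define

$$W(\alpha):=\frac{2\alpha^2(\pi+\alpha)^2\sin^2\alpha}{\pi^5}.$$

**Lemma 4** *Let $0<\alpha<\pi/2$, and let $d,X>0$ satisfy*

$$X\le\frac{\pi d}{\sin\alpha}+\frac{2\alpha}\pi(1-e^{-X}). \tag{5}$$

*Let $Q:=\{0<y_1<\sin\alpha,\ \cos\alpha-d<y_2<(1-y_1^2)^{1/2}\}$. If $w$ is smooth on $\overline Q$ and equals $y_2$ on the circular side of $Q$, then*
$$\int_Q|\nabla w|^2\ge W(\alpha)\tanh X.$$

*Proof* Put $\kappa:=\alpha/\pi$ and $a:=(\sin\alpha)/\pi$. Let $Z$ map the half-strip $\{\zeta=\xi+i\tau:0<\xi<\pi,\ \tau<0\}$ conformally onto $\{0<y_1<\sin\alpha,\ y_2<(1-y_1^2)^{1/2}\}$, sending $0,\pi,\infty$ to $i,\ \sin\alpha+i\cos\alpha,\ \infty$. Reflections in the vertical sides extend $Z$ to the lower half-plane, with

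$$Z(\zeta)=a\zeta+i\sum_{n\ge0}b_ne^{-in\zeta},\qquad b_n\in\mathbb R.$$

The image is bounded by a periodic chain of circular arcs with interior angles $(1+2\kappa)\pi$.

By the theory of circular arc polygons [11, Chap. V], the Schwarzian derivative $\{Z,\zeta\}$ extends meromorphically to $\mathbb C$. Its only poles are the odd multiples of $\pi$, and its leading term at $\pi$ is $\frac12(1-(1+2\kappa)^2)(\zeta-\pi)^{-2}$. It is $2\pi$-periodic and tends to zero as $\tau\to\pm\infty$. Thus its residues vanish, and Liouville's theorem yields

$$\{Z,\zeta\}=-\frac{\kappa(1+\kappa)}{2\cos^2(\zeta/2)}. \tag{6}$$

Comparing the coefficients of $e^{-i\zeta}$ gives $b_1=2a\kappa(1+\kappa)$, that is, $\frac\pi2b_1^2=W(\alpha)$.

We claim that $Z$ maps the rectangle $(0,\pi)\times(-X,0)$ into $Q$. For $t>0$ we have $Z'(\pi-it)>0$. Let

$$\varphi(t):=\big(Z'(\pi-it)/a\big)^{-1/2},\qquad \psi(t):=(1-e^{-t})^{-\kappa}.$$

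By (6) and direct differentiation,

$$\frac{\varphi''}{\varphi}=\frac{\kappa(1+\kappa)}{4\sinh^2(t/2)}\ge\frac{\kappa(1+\kappa e^{-t})}{4\sinh^2(t/2)}=\frac{\psi''}{\psi}.$$

So $\varphi'\psi-\varphi\psi'$ increases to zero as $t\to\infty$, and $\varphi/\psi$ decreases to one. Since $2\kappa<1$, it follows that

$$Z'(\pi-it)\le a(1-e^{-t})^{2\kappa}\le a(1-2\kappa e^{-t}).$$

Integrating and using (5), we get $\operatorname{Im}Z(\pi-it)>\cos\alpha-d$ for $0<t<X$. The function $\operatorname{Im}Z-a\tau$ is the Poisson integral of an even periodic function that decreases on $[0,\pi]$. It therefore decreases in $\xi\in[0,\pi]$ for each $\tau$, which proves the claim.

Let $f(\tau)$ be the coefficient of $\cos\xi$ in the cosine series of $w\circ Z$. For $\tau=0$ we have $w\circ Z=\operatorname{Im}Z$, so $f(0)=b_1$. By conformal invariance,

$$\int_Q|\nabla w|^2\ge\frac\pi2\int_{-X}^0\big((f')^2+f^2\big)\ge\frac\pi2b_1^2\tanh X.\qquad\square$$

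### 3.3 Outer Boundaries

We compare both the energy and the gain of area with one affine function. Set

$$\ell(\alpha):=0.3\alpha-0.222,\qquad\sigma(\gamma):=0.3\gamma-0.2221-\tfrac12g(\gamma).$$

The function $\sigma$ is convex on $[0,\pi/2]$. Its minimum is attained where $\cos^2\gamma=0.3$ and exceeds $5\cdot10^{-5}$, so $\sigma>0$.

Suppose that $J=[0,\alpha]\subset\partial\Omega$ ends at a corner $z$, and write $\gamma=\gamma_z$. Define

$$S_J':=S_J\cup(\mathcal T_z\cap\{y_1<\sin\alpha\})\quad\text{if }\alpha<\min(\pi/2,2\gamma),$$

and $S_J':=S_J$ otherwise. For $J=[-\alpha,0]$, define $S_J'$ by reflection. When $\alpha<\min(\pi/2,2\gamma)$, the other center at $z$ has abscissa $\sin\alpha+\sin(2\gamma-\alpha)$, so the vertical line through $z$ separates the two centers. Hence the two arcs meeting at $z$ never use the same part of $\mathcal T_z$.

**Lemma 5** *Let $J$ be a subarc of $\partial\Omega$.*

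*(i) If $J\subset[0,2\pi]$, then $\mathcal E(S_J)\ge0.3|J|-0.444$.*

*(ii) If $J=[0,\alpha]$ ends at a corner $z$, then $\mathcal E(S_J')\ge\ell(\alpha)-\sigma(\gamma_z)$.*

*Proof* (i) A subarc of $[0,2\pi]$ of length $s<\pi$ has $s/2\le\bar\beta\le2\pi-s/2$. By (3), the energy of its sector is at least $\min\{q^2/(2s),E(s)\sin^2(s/2)\}$. For $s=\pi/3$, $\pi/2$ and $3\pi/4$, this exceeds $0.067$, $0.28$ and $0.72$, respectively.

Since $0.72>0.3\cdot3\pi/4$, we may remove pieces of length $3\pi/4$ and assume that $|J|<3\pi/4$. The required bound is negative if $|J|\le\pi/3$, less than $0.067$ if $|J|\le\pi/2$, and less than $0.28$ otherwise. This proves (i).

(ii) Write $\gamma=\gamma_z$. Sectors suffice in the following cases.

- If $\alpha\ge3\pi/4$, use $V(3\pi/4)>0.3\cdot3\pi/4+0.222$ and apply (i) to $[3\pi/4,\alpha]$.
- If $\alpha\in[1.4,\pi/2]\cup[1.8,3\pi/4]$, then $V(\alpha)\ge\ell(\alpha)$ by (4).
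- If $\alpha\in[\pi/2,1.8]$, then $V(\pi/2)\ge\ell(\alpha)$.
- If $\alpha\le0.74$, then $\ell(\alpha)\le0$.
- If $\alpha\le1.4$ and $\gamma\notin(0.7,1.28)$, then $V(\alpha)\ge\ell(\alpha)-0.033$ by (4). By convexity, $\sigma(\gamma)\ge\min\{\sigma(0.7),\sigma(1.28)\}>0.034$.

It remains to treat $0.74<\alpha<1.4$ and $0.7<\gamma<1.28$, where $\alpha<\min(\pi/2,2\gamma)$. The base of $\mathcal T_z$ starts at the origin. It meets the line $y_1=\sin\alpha$ at height
$$\cos\alpha-\frac{\cos\gamma}{\cos(\gamma-\alpha)}\le\cos\alpha-\cos\gamma.$$
Thus $S_J'$ contains the set $Q$ of Lemma 4 with $d=\cos\max(\alpha,\gamma)$. We need to find $X$ satisfying (5) and

$$W(\alpha)\tanh X\ge\ell(\alpha)-\sigma(\gamma). \tag{7}$$

We have $W'=2hW$ with $h:=\alpha^{-1}+(\pi+\alpha)^{-1}+\cot\alpha$. On $(0,1.4]$ we have $h>1$ and $-h'\le h^2+1\le2h^2$, so $W$ is convex there. Evaluation gives
$$W(1)>0.079376,\qquad 0.299<W'(1)<0.3,\qquad W'(1.01)>0.306.$$
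Hence $0.984W-\ell$ has its minimum in $[1,1.01]$, and this minimum is at least $0.000105-0.01\cdot0.006>0$. Therefore

$$0.984\,W\ge\ell\quad\text{on }(0,1.4]. \tag{8}$$

The ratios $W/\ell$ and $\sigma/\ell$ increase on $[\pi/3,1.4]$. Indeed, for $f=W$ or $f=\sigma$, the function $f'\ell-0.3f$ is positive at $\pi/3$ and has derivative $f''\ell\ge0$.

For fixed $d$ and $X$, the right-hand side of (5) decreases in $\alpha\in(0,\pi/3]$ provided that

$$\pi^2d\ge3(1-e^{-X}). \tag{9}$$

*Case 1: $\alpha,\gamma\le\pi/3$.* Take $X=2.42$. Since $d\ge1/2$, condition (9) holds. The right-hand side of (5) is then at least $\pi/\sqrt3+\frac23(1-e^{-X})>2.421$. As $\tanh2.42>0.984$, inequality (7) follows from (8).

*Case 2: $\alpha\ge\max(\gamma,\pi/3)$.* Choose one of the first five rows of Table 1 with $\alpha\in[\theta_-,\theta_+]$. Here $d=\cos\alpha$, and the right-hand side of (5) is a decreasing function of $\alpha$. It is thus at least
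$$F:=\pi\cot\theta_++\frac{2\theta_+}\pi(1-e^{-X}).$$
Inequality (7) holds if $\tanh X\ge M:=\ell(\theta_-)/W(\theta_-)$.

*Case 3: $\gamma\ge\max(\alpha,\pi/3)$.* Choose one of the last three rows with $\gamma\in[\theta_-,\theta_+]$. Here $d=\cos\gamma$, and (9) holds in each row. So the right-hand side of (5) is at least
$$F:=\pi\cot\theta_++\tfrac23(1-e^{-X}).$$
By (8) and $0\le\ell(\alpha)\le\ell(\gamma)$, inequality (7) holds if $\tanh X\ge M:=0.984\,(1-\sigma(\theta_-)/\ell(\theta_-))$.

In every row $F\ge X$ and $\tanh X\ge M$, which completes the proof. □

**Table 1** Values used in Lemma 5. The values of $F$ and $\tanh X$ are rounded down, and those of $M$ are rounded up.

| Case | $[\theta_-,\theta_+]$ | $X$ | $F$ | $\tanh X$ | $M$ |
|---|---|---|---|---|---|
| 2 | $[\pi/3,1.09]$ | 2.25 | 2.259 | 0.9780 | 0.9772 |
| 2 | $[1.09,1.16]$ | 2.00 | 2.006 | 0.9640 | 0.9607 |
| 2 | $[1.16,1.27]$ | 1.62 | 1.623 | 0.9246 | 0.9213 |
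| 2 | $[1.27,1.35]$ | 1.30 | 1.330 | 0.8617 | 0.8497 |
| 2 | $[1.35,1.40]$ | 1.12 | 1.142 | 0.8075 | 0.8000 |
| 3 | $[\pi/3,1.12]$ | 2.10 | 2.105 | 0.9704 | 0.9683 |
| 3 | $[1.12,1.20]$ | 1.70 | 1.766 | 0.9354 | 0.9207 |
| 3 | $[1.20,1.28]$ | 1.40 | 1.442 | 0.8853 | 0.8518 |

### 3.4 Inner Boundaries

The next estimate will be used for holes with at least four corners.

**Lemma 6** *Every arc $J$ of $\partial\Omega$ satisfies*
$$\mathcal E(S_J)+0.213\int_J\nu\cdot\mathbf e\ge0.2|J|-0.056.$$

*Proof* By cutting $J$ into pieces, it suffices to prove this for $s=|J|\le1.2$, and to obtain the better bound $0.2s$ when $s=1.2$. By (3), the left-hand side is at least

$$\Phi(p):=0.258(q^2-p^2)+\frac{p_-^2}{2s}+0.213p,\qquad |p|\le q.$$

The function $\Phi$ is concave on $[0,q]$, and $\Phi(q)=0.213q\ge0.2s$. So only $p\le0$ needs to be considered. Minimizing the quadratic gives

$$\Phi(p)\ge0.258q^2-\frac{0.213^2s}{2(1-0.516s)}\ge\omega(s)s^2-0.023s,$$

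where
$$\omega(s):=0.258\frac{q^2}{s^2}-\frac{0.012}{1-0.516s}.$$
The function $\omega$ is decreasing, with $\omega(0.8)>0.224$ and $\omega(1.2)>0.196$. The polynomial $0.224s^2-0.223s+0.056$ has no real root, and $0.196s^2-0.223s+0.056>0$ for $s\ge0.8$. This gives the bound for $s\le1.2$. For $s=1.2$ we have $0.196s^2-0.023s>0.2s$. □

Holes with three corners need a different argument, because they can gain area however small they are.

**Lemma 7** *If $\Gamma$ is an inner boundary with three corners, then $\mathcal E(\mathcal N_\Gamma)\ge1.03\,G(\Gamma)$.*

*Proof* Let $H$ be the closed region enclosed by $\Gamma$, and let $P$ be the triangle of the three centers. Adding the oriented boundaries of the pieces of $\mathcal N_\Gamma$ and taking winding numbers gives $1_P=1_H+1_{\mathcal N_\Gamma}$ almost everywhere. Since $|P|<\pi$, the set $H$ contains no unit ball, so $H\cap\Omega=\emptyset$. By (2), $G(\Gamma)=|\mathcal N_\Gamma|-A/2$. As $\mathcal E(H)=|H|$, it suffices to prove

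$$\mathcal E(P)\ge1.03\,(|P|-A/2). \tag{10}$$

Let $v\in H$ maximize the distance to the set of centers, and let $\rho>1$ be this distance. The closed ball with center $v$ and radius $\rho-1$ lies in $H$. Hence the centers nearest to $v$ are vertices of $P$. The point $v$ is interior to their convex hull, since otherwise it could be moved away from all of them. So $P$ is acute, with circumcenter $v$ and circumradius $\rho$.

Let $\theta$ be the largest angle of $P$, and set
$$c:=\cos\theta\in(0,\tfrac12],\qquad d:=\rho c,\qquad\delta:=(\rho-1)/d.$$
Then $B(v,d)\subset P$ and $u=0$ on $B(v,\delta d)$. The sides of $P$ are shorter than $2$, so $1-\delta c=1/\rho>\sin\theta$. This gives $\delta<1$ and $2\delta/c-\delta^2\le1$.

We first estimate the area. We have $|P|\le\rho^2f$ with $f:=\sin\theta\,(1+c)$. The identity
$$\frac{A^2}4-f^2=\Big(\frac12-c\Big)^2\Big(c^2+3c+\frac{11}4\Big)$$
and the inequality $A<11/4$ give $A/2-f\ge(\frac12-c)^2$. Hence

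$$\frac{|P|-A/2}{d^2}\le\frac A2\Big(\frac{2\delta}c-\delta^2\Big)-\Big(\frac1{2c}-1\Big)^2\le\min\{1.3,\ 5.2\delta+5.5\delta^2\}. \tag{11}$$

For the second entry of the minimum we maximized over $1/c$, which gives $2A\delta+(A^2-A/2)\delta^2$.

We now estimate the energy. Let $u_0,u_1,\dots$ be the coefficients of $1,\cos\beta,\dots$ in the Fourier series of $u/d$ on $\partial B(v,d)$. Put $L:=\log(1/\delta)$ and $b:=(1-\delta^2)/(1+\delta^2)$. Minimizing each mode in the annulus gives

$$\frac{\mathcal E(B(v,d))}{\pi d^2}\ge1+2u_1+\frac{2u_0^2}L+\frac{u_1^2}b+2u_2^2+3u_3^2=1-b+Y,$$

where $Y:=2u_0^2/L+(u_1+b)^2/b+2u_2^2+3u_3^2$. Integrating $u\ge0$ against $(1+\cos\beta)^3$ yields

$$2u_0+\tfrac32(u_1+b)+\tfrac35u_2+\tfrac1{10}u_3\ge\tfrac32b.$$

Bounding $Y$ by the Cauchy–Schwarz inequality, we obtain

$$\frac{\mathcal E(P)}{d^2}\ge K(\delta):=\pi(1-b)+\frac{9\pi b^2}{8L+9b+11/15}.$$

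This expression decreases in $b$ and in $L$. So $K(\delta)\ge K(1/5)>1.34$ for $\delta\ge1/5$.

For $\delta\le1/5$, the first term is at least $6\delta^2$. In the second term we may replace $b$ by $12/13$. The new denominator, multiplied by $\delta$, is increasing in $\delta$. Evaluating at $\delta=1/5$ shows that the second term is at least $5.49\delta$. In both ranges, comparison with (11) gives (10). □

### 3.5 Summation over the Boundary

We now let the direction $\mathbf e$ vary. Take $N\ge3$ equally spaced unit vectors $\mathbf e_1,\dots,\mathbf e_N$, and let $\mathbf e(x)$ be the gradient of the convex function $x\mapsto\max_k\mathbf e_k\cdot x$. This field is locally constant outside a union $\mathcal R$ of $N$ rays.

**Theorem 3** *Suppose that Assumption 1 holds, and let $\varepsilon:=10^{-5}$. For every nonnegative $u\in H_0^1(\Omega)$,*

$$|\Omega|+17\varepsilon\sqrt{|\Omega|/\pi}\le Am+(1-\varepsilon)\int_{\mathcal N}|\nabla u+\mathbf e|^2+|\{x\in\mathcal N:\operatorname{dist}(x,\mathcal R)\le3\}|.$$

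*Proof* Call an arc of $\partial B(x_i,1)$ *good* if $B(x_i,2)\cap\mathcal R=\emptyset$, and *bad* otherwise. The preceding lemmas apply to good arcs. The last term of the inequality is at least the sum of $|J|/2$ over the bad arcs. We also use that $\mathcal E\ge a$ and $a\le3$ imply $(1-\varepsilon)\mathcal E\ge a-3\varepsilon$.

Let $\Gamma$ be an outer boundary. By (2) and the definition of $\sigma$,

$$G(\Gamma)\le\sum_{J\subset\Gamma}\big(0.3|J|-0.4442-\sigma(\gamma_{z})-\sigma(\gamma_{z'})\big),$$

where the sum is over the arcs and $z,z'$ are the endpoints of $J$. This also holds for a full circle, regarded as the single arc $[0,2\pi]$ with no $\sigma$ terms.

If the point $\beta=0$ is interior to a good arc, split the arc there and apply Lemma 5(ii) and its mirror image. To the other good arcs apply Lemma 5(i). In both cases the summand is at most $(1-\varepsilon)$ times the energy of the sets used, minus $17\varepsilon$. For a bad arc the summand is at most $|J|/2-17\varepsilon$. By the isoperimetric inequality, the outer boundaries have total length at least $2\sqrt{\pi|\Omega|}$. They therefore contain at least $\sqrt{|\Omega|/\pi}$ arcs.

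Let $\Gamma$ be an inner boundary with $n\ge4$ corners. The tangent line of $g$ at $\arctan2$ gives $g(\gamma)\le0.4\gamma-0.2347$. Hence, by (2),

$$G(\Gamma)\le0.2|\Gamma|+0.7132-0.2347n\le0.2|\Gamma|-0.0564n.$$

Since $\operatorname{div}\mathbf e\ge0$ as a measure and $\nu$ points into the hole, $\int_\Gamma\nu\cdot\mathbf e\le0$. Thus

$$G(\Gamma)\le\sum_{J\subset\Gamma}\Big(0.2|J|-0.0564-0.213\int_J\nu\cdot\mathbf e\Big).$$

By Lemma 6, the summand is at most $(1-\varepsilon)\mathcal E(S_J)$ for a good arc. For a bad arc it is at most $|J|/2$.

Finally, let $\Gamma$ be an inner boundary with three corners. If one of its arcs is good, then $\mathbf e$ is constant on the triangle of the centers, and Lemma 7 gives $G(\Gamma)\le(1-\varepsilon)\mathcal E(\mathcal N_\Gamma)$. If all three arcs are bad, we use $G(\Gamma)\le|\Gamma|/4$, which follows from (2) and the tangent line of $g$ at $\pi/3$.

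By Lemma 1, the subsets of $\mathcal N$ that we have used have disjoint interiors. Summing over $\Gamma$ and applying Lemma 2 concludes the proof. □

## 4 Bounds for the Eigenvalue

### 4.1 Lower Bound

We are now ready for the main result, in which no condition is placed on the centers.

**Theorem 4** *There exists $m_0$ such that, for all $m\ge m_0$ and all $\boldsymbol x\in\mathbb R^{2m}$,*

$$\frac{\pi j_0^2}{\lambda(\Omega(\boldsymbol x))}\le\sqrt{8\pi T(\Omega(\boldsymbol x))}\le Am-10^{-4}\sqrt m.$$

*Proof* The first inequality is Theorem 1. Let $\Omega=\Omega(\boldsymbol x)$ and define $R$ by $\pi R^2=\sqrt{8\pi T(\Omega)}$. By Theorem 2, $\pi R^2\le|\Omega|\le\pi m$. We may assume that $R\ge0.9\sqrt m$, since otherwise there is nothing to prove. Throughout, $m$ is large and $t:=\log^2m$.

Let $u\in H_0^1(\Omega)$ solve $-\Delta u=2/R$. Then $u\ge0$, $\int u=\pi R^3/4$ and $\int|\nabla u|^2=\pi R^2/2$. For every nonnegative, compactly supported $v\in H^1(\mathbb R^2)$, Schwarz symmetrization gives the Saint-Venant inequality $8\pi(\int v)^2\le|\{v>0\}|^2\int|\nabla v|^2$. By the arithmetic–geometric mean inequality,

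$$\int|\nabla v|^2+|\{v>0\}|\ge\frac32\pi R^2\left(\frac{\int v}{\int u}\right)^{2/3}. \tag{12}$$

*Step 1: filling the holes near which $u$ is large.* Since $u\ge0$, the distribution $\mu:=\Delta u+2/R$ is a nonnegative measure on $\mathbb R^2$. Let

$$\mathcal Z:=\Big\{z:\operatorname{dist}(z,\Omega)\ge1/m,\ \operatorname*{ess\,sup}_{B(z,2)}u>t\Big\}.$$

For $z\in\mathcal Z$, the function $u+|x-z|^2/(2R)$ is nonnegative and subharmonic, with Laplacian $\mu$. By the Poisson formula, its mean on $\partial B(z,4)$ is at least $t/3$. Since $u=0$ on $B(z,1/m)$, Jensen's formula bounds this mean by $1+\frac1{2\pi}\mu(B(z,4))\log(4m)$. Hence $\mu(B(z,4))\ge c\log m$.

Choose a maximal family $z_1,\dots,z_n\in\mathcal Z$ with mutual distances at least $10$. Fix a smooth $\phi\ge0$, supported in $B(0,5)$ and equal to one on $B(0,4)$. Applying (12) to $v=u+\sum_k\phi(\cdot-z_k)$ gives

$$\tfrac32\pi R^2\le\tfrac12\pi R^2+|\Omega|+Cn-2cn\log m.$$

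Thus $n\le C(|\Omega|-\pi R^2)/\log m$.

Add at most $Cn$ unit balls to cover the sets $B(z_k,10)$. Increase all radii to $r:=1+2/m$. Then move the centers by less than $1/m$, so that Assumption 1 holds for circles of radius $r$. Let $\Omega'$ be the resulting union, $m'$ its number of balls, and

$$D:=|\Omega'|-\pi R^2,\qquad\Sigma:=\Omega'\cap\{u\le t\}.$$

The set $\Omega'$ contains $\mathcal Z$ and the $1/m$-neighborhood of $\Omega$. So $u\le t$ almost everywhere within distance $2$ of $\partial\Omega'$, and the collar of $\Omega'$ lies in $\Sigma$ up to a null set. Moreover,

$$0\le|\Omega|-\pi R^2\le D\le CR^2,\qquad Ar^2m'\le Am+o(D+R). \tag{13}$$

Here and below, $o(D+R)$ is a quantity whose ratio to $D+R$ tends to zero as $m\to\infty$, uniformly in $\boldsymbol x$.

*Step 2: energy of the boundary layer.* Apply (12) to $v=(u-t)_+$. We have $\int v/\int u\ge1-y$, where $y:=4t|\Omega'|/(\pi R^3)\le Ct/R$. Using $(1-y)^{2/3}\ge1-\frac23y-y^2$, we obtain

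$$\int_\Sigma(|\nabla u|^2+1)\le D+\frac{4t|\Omega'|}R+Ct^2=D+4\pi Rt+o(D+R). \tag{14}$$

In particular, $|\Sigma|\le C(D+Rt)$. By Theorem 2, after a translation, $|B(0,R)\setminus\Omega|\le CR\sqrt D$. Hence
$$|B(0,R)\setminus\{u>t\}|\le CR(\sqrt D+t).$$
Every measurable set $U$ satisfies $\int_U|x|^{-1}\le2\sqrt{\pi|U|}$. Therefore

$$\int\frac{\min(u,t)}{|x|}\ge2\pi Rt-Ct\sqrt R\,(D^{1/4}+t^{1/2})=2\pi Rt-o(D+R). \tag{15}$$

*Step 3: averaging over rotations.* Take the field $\mathbf e$ of Sect. 3.5 with $N=\lceil t\rceil$. Let $\langle\cdot\rangle$ denote the mean over all rotations of the system $\mathbf e_1,\dots,\mathbf e_N$. Then $\langle\mathbf e(x)\rangle=\vartheta x/|x|$, where $\vartheta:=\frac N\pi\sin\frac\pi N\ge1-2/t^2$. Since $\operatorname{div}(x/|x|)=1/|x|$, estimates (14) and (15) give

$$\Big\langle\int_\Sigma|\nabla u+\mathbf e|^2\Big\rangle=\int_\Sigma(|\nabla u|^2+1)-2\vartheta\int\frac{\min(u,t)}{|x|}\le D+o(D+R).$$

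A point $x$ is within distance $3r$ of $\mathcal R$ for at most a fraction $CN/|x|$ of the rotations. Thus

$$\big\langle|\{x\in\Sigma:\operatorname{dist}(x,\mathcal R)\le3r\}|\big\rangle\le Ct\sqrt{|\Sigma|}=o(D+R).$$

Apply Theorem 3 to the set $r^{-1}\Omega'$ and the function $r^{-1}u(r\,\cdot)$, multiply by $r^2$, and average. Together with (13), this yields

$$\pi R^2+D+17\varepsilon R\le Am+(1-\varepsilon)D+o(D+R).$$

For large $m$ the error is at most $\varepsilon(D+R)$. Hence $\pi R^2\le Am-16\varepsilon R\le Am-10^{-4}\sqrt m$. □

### 4.2 Optimality of the Order

**Theorem 5** *The bounds (1) hold for all sufficiently large $m$. In particular, for such $m$,*

$$c\,m^{-3/2}\le\lambda_m-\frac{2\pi j_0^2}{3\sqrt3\,m}\le C\,m^{-3/2}.$$

*Proof* The first inequality in (1) is Theorem 4. For the second, let $m\ge2$ and define $\rho>0$ by $\pi\rho^2+6\rho+A=Am$. Consider the translates of the tiling by regular hexagons of side one. By Steiner's formula, the mean number of tiles meeting $B(0,\rho)$ is $(\pi\rho^2+6\rho+A)/A=m$. So for some translate this number is at most $m$.

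The balls circumscribed about these tiles cover $B(0,\rho)$ up to a finite set, which has zero capacity. Hence $\pi j_0^2/\lambda_m\ge\pi\rho^2$. Since $\pi(\rho+A/6)^2\le Am$, we have
$$Am-\pi\rho^2=6\rho+A\le6\sqrt{Am/\pi}<5.5\sqrt m.$$
This proves (1). The last assertion follows on multiplying (1) by $\lambda_m/(Am)$. □

*Remark 1* By Theorem 1, the bounds (1) also hold for large $m$ with $\pi j_0^2/\lambda_m$ replaced by $\sup_{\boldsymbol x}\sqrt{8\pi T(\Omega(\boldsymbol x))}$.

## 5 Conclusions and Future Works

We have determined the sign and the order of the second term of $\lambda_m$. For large $m$, no arrangement of the balls reaches the effective area $Am$ of the hexagonal covering, although many arrangements have a larger actual area.

Two questions remain open. First, the constants in (1) are far apart, and we have not proved that $(Am-\pi j_0^2/\lambda_m)/\sqrt m$ converges. Our local estimates allow the whole boundary to look like a straight row of the lattice. A single lattice cannot do this around a ball, so the true coefficient is likely to be much larger than $10^{-4}$.

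Second, we have not computed $m_0$, and the proof would give a very large value. The inequality $m\lambda_m>\pi j_0^2/A$ fails for $m=1$. On the other hand, all the values reported in [2] for $2\le m\le10$ satisfy $m\lambda>7.29$. We conjecture that $m\lambda_m>\pi j_0^2/A$ for every $m\ge2$.
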